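# Optimal number of flavors for random matrix models with logarithmic and Gaussian confinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unitary ensemble of $N\times N$ matrices whose weight is the reciprocal of a polynomial of degree $2M$ can be represented by $M$ pairs of bosonic flavors. We determine how well such ensembles, with arbitrary complex masses, approximate a given ensemble in total variation. The given weight is $e^{-ax^2}\prod_k(1+x^2/\mu_k^2)^{-1}$, where either $a>0$ or there are infinitely many $\mu_k$ with bounded consecutive ratios. A construction and a lower bound give the same leading error exponent, uniformly in $N$ and $d=M-N$. For the $q$-Hermite model with logarithmic confinement, at fixed $q$, the least error is $q^{d^2/4+O(d+1)}$. Cutting off the product that defines this model leaves an error at least of order $q^d/(d+1)$. For the Gaussian unitary ensemble the error can tend to zero if and only if $d/N^{1/3}\to\infty$, and its exponent is found in closed form.

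## 1. Introduction

Exact replica calculations in random matrix theory rely on a dual form of the partition function, in which the matrix size (color) and the number of determinants (flavor) exchange roles [1–3]. Sedrakyan [4] obtained such a form for a non-Gaussian model, the unitary ensemble of Muttalib, Chen, Ismail and Nicopoulos [5]. Its weight is
$$
w(x)=\prod_{k\ge1}\Big(1+\frac{x^2}{\mu_k^2}\Big)^{-1},\qquad \mu_k=\cosh\frac{k\beta}{2},\qquad q=e^{-\beta}<1, \tag{1}
$$
and its potential grows as $\ln^2|x|$. In [4] the product is cut off after $M$ factors, and each factor is represented by a pair of bosonic flavors. The replica partition function becomes a sum of $\binom MN$ residues, from which a graded Toda equation is derived. The density of states is then computed at the smallest possible value, $M=N$.

The residue calculation needs only that the weight be the reciprocal of a polynomial. It can therefore be improved in two ways. The masses may be retuned for each $M$, and the ensemble to be described may be changed. We ask how far this can go: how many flavors are needed to reproduce an $N\times N$ ensemble with a given accuracy?

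We consider the weights
$$
w(x)=e^{-V(x)}=\frac1{F(x^2)},\qquad F(t)=e^{at}\prod_k\Big(1+\frac t{\mu_k^2}\Big), \tag{2}
$$
where $a\ge0$, $0<\mu_1\le\mu_2\le\dots$ and $\sum\mu_k^{-2}<\infty$. Throughout we assume that
$$
a>0,\quad\text{or the product is infinite and }\sup_k\mu_{k+1}/\mu_k<\infty . \tag{3}
$$
This class contains the model (1) and the Gaussian unitary ensemble (GUE).

Let $\mathbb P$ be the eigenvalue law with density proportional to $\prod_{j<l}(x_j-x_l)^2\prod_{j=1}^Nw(x_j)$. Let $\mathbb P_Q$ be the law with $1/Q$ in place of $w$. For $M=N+d$ put
$$
\varepsilon(N,d)=\inf_Q\|\mathbb P-\mathbb P_Q\|. \tag{4}
$$
Here $Q$ runs over all polynomials that are positive on $\mathbb R$ and have $2N\le\deg Q\le2M$. The norm is the total variation distance, that is, the largest difference between the probabilities of an event. By unitary invariance it is also the distance between the matrix laws.

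The closest earlier results concern one variable. Approximation by reciprocals of polynomials on a half-line goes back to Cody, Meinardus and Varga [6]. Schönhage [7] proved that the uniform error for $e^{-t}$ in degree $M$ is $3^{-M+o(M)}$. For the reciprocal of $\sum_j q^{j^2/2}t^j$, Erdős and Reddy [8] placed the error between $q^{(1/2+o(1))M^2}$ and $q^{(1/4+o(1))M^2}$. The idea of tuning finitely many complex boson masses by polynomial approximation is due to Lüscher [9], in lattice QCD. Total variation comparisons between prescribed classical ensembles are found in [10]. We know of no earlier result on the optimization (4) at growing $N$.

Our main result determines the exponent of $\varepsilon(N,d)$ for every weight satisfying (2) and (3). For the model (1) it gives, uniformly in $N$,
$$
\varepsilon(N,d)=q^{\,d^2/4+O(d+1)}. \tag{5}
$$
The cutoff used in [4] has error at least $c\,q^d/(d+1)$. For the GUE we obtain
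$$
\ln\frac1{\varepsilon(N,d)}=(4N+2d)\operatorname{arsinh}\sqrt{\frac d{6N+3d}}-2N\operatorname{arsinh}\sqrt{\frac{2d}{3N}}+O\big(\ln(2+dN^{-1/3})\big). \tag{6}
$$
In particular, an excess $d\gg N^{1/3}$ is sufficient for the GUE error to vanish. For $d=O(N^{1/3})$ the error is bounded away from zero, whatever the masses. At fixed $N$, Eq. (6) has Schönhage's rate $3^{-d}$.

Section 2 defines the error exponent and states the general theorem. Section 3 gives the construction and the lower bound. Section 4 evaluates the exponent for particular models. Two appendices contain the estimates for the density of states and the passage from closeness of ensembles to closeness of weights.

## 2. Ensembles with finitely many flavors

Up to a constant factor, a positive polynomial of degree $2M$ is
$$
Q(x)=\prod_{k=1}^M(\xi_k+ix)(\bar\xi_k-ix),\qquad \operatorname{Re}\xi_k>0 .
$$
Hence $1/\det Q(H)$ is a convergent Gaussian integral over $M$ pairs of bosonic fields. This is the representation of [4], with complex masses $\xi_k$ allowed. For distinct masses and an integer replica number $0\le n\le2d$, closing the contours gives
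$$
\int\prod_{j<l}(x_j-x_l)^2\prod_j\frac{(z-x_j)^n\,dx_j}{Q(x_j)}
=N!\sum_{|S|=N}\ \prod_{\substack{k,l\in S\\k<l}}(i\xi_k-i\xi_l)^2\prod_{k\in S}\frac{2\pi i\,(z-i\xi_k)^n}{Q'(i\xi_k)},
$$
where $S\subset\{1,\dots,M\}$. The sum has $\binom{N+d}{d}$ terms, so $d$ measures the cost of the representation.

### The error exponent

Below, $C$ and $c$ are positive constants that depend only on $F$ and on any subscripts shown. They may change from line to line. Define
$$
\mathcal N(s)=\frac{as^2}2+\sum_k\Big(1-\frac{\mu_k}{\sqrt{s^2+\mu_k^2}}\Big),\qquad
\lambda(s)=s\mathcal N'(s)=as^2+\sum_k\frac{\mu_ks^2}{(s^2+\mu_k^2)^{3/2}} . \tag{7}
$$
The function $s\lambda(s)$ is nondecreasing and $\lambda(s)/s^2$ is nonincreasing. By (3), there is $\lambda_0>0$ such that for $s\ge\min(1,\mathcal N^{-1}(1))$
$$
\lambda(s)\ge\tfrac14(s\partial_s)^2V(s)=as^2+\sum_k\frac{\mu_k^2s^2}{(s^2+\mu_k^2)^2}\ge\lambda_0 . \tag{8}
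$$

Following Buyarov and Rakhmanov [11], we write the equilibrium density on $[-b,b]$ as a superposition of arcsine laws:
$$
\sigma_b(x)=\frac1\pi\int_{|x|}^b\frac{d\mathcal N(s)}{\sqrt{s^2-x^2}}=\frac{\sqrt{b^2-x^2}}\pi\,h_b(x),\qquad
h_b(x)=a+\sum_k\frac{\mu_k}{(x^2+\mu_k^2)\sqrt{b^2+\mu_k^2}} . \tag{9}
$$
We use the same letter for a density and its measure. The mass of $\sigma_b$ is $\mathcal N(b)$, and $\sigma_b$ grows with $b$. For $x>0$, the function $h_b(x)$ is nonincreasing in $x$ and in $b$, while $x^2h_b(x)$ is nondecreasing in $x$. Also $b^2h_b(b)=\lambda(b)$.

Let $g(z)=\ln|z+\sqrt{z^2-1}|\ge0$, which vanishes on $[-1,1]$. Up to a constant, the logarithmic potential $\int\ln|z-x|\,\sigma_b(x)dx$ equals $U_b(z)=\int_0^bg(z/s)\,d\mathcal N(s)$. Termwise differentiation shows that $V(x)=2\int_0^\infty g(x/s)\,d\mathcal N(s)$. Hence
$$
\phi_b(x):=V(x)-2U_b(x)=2\int_b^\infty g(x/s)\,d\mathcal N(s) \tag{10}
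$$
vanishes on $[-b,b]$ and is positive outside.

From now on $b$ and $B$ are fixed by
$$
\mathcal N(b)=N,\qquad \mathcal N(B)=N+d/2,
$$
and the **error exponent** is
$$
\tau=\max_x\,[\phi_b(x)-2\phi_B(x)]. \tag{11}
$$
We also put
$$
\nu=2\sigma_B-\sigma_b,\qquad U=2U_B-U_b,\qquad \Psi=V-2U=2\phi_B-\phi_b .
$$
The measure $\nu$ has mass $M$ and potential $U$, and $\sigma_B\le\nu\le2\sigma_B$. Since $\nu$ is even and positive, $U$ is concave in $\ln x$ for $x>B$. Thus
$$
(x\partial_x)^2\Psi\ge4\lambda_0\qquad(x>B). \tag{12}
$$
For $d\ge1$ we have $\Psi'<0$ on $(b,B]$, so $\Psi$ attains its minimum $-\tau$ on the positive axis at a unique point $x_*>B$. For $d=0$ we put $x_*=b$.

Distances from the spectral edge are measured by
$$
\ell_b=\frac b8\,(1+\lambda(b))^{-2/3},\qquad D_b(x)=2+\frac{|x-b^2/x|}{\ell_b}\quad(x>0).
$$
We abbreviate
$$
\ell=\ell_b,\qquad D=D_b,\qquad L=\sqrt{b/\ell}\asymp\lambda(b)^{1/3},\qquad \Lambda=D(x_*).
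$$

**Theorem.** *Assume (2) and (3). For all integers $N\ge1$ and $d\ge0$,*
$$
\Lambda^{-C}e^{-\tau}\le\varepsilon(N,d)\le\Lambda^{C}e^{-\tau},\qquad \ln\Lambda\le C(1+\sqrt\tau). \tag{13}
$$
*Along any sequence of pairs $(N,d)$, one has $\varepsilon(N,d)\to0$ if and only if $d/\lambda(b)^{1/3}\to\infty$.*

Since $D,\Lambda\ge2$, constant factors can be absorbed into their powers. The definitions and (9) give
$$
D(x)\ge\max\Big(\frac{|x-b|}\ell,\frac xb,\frac bx\Big),\qquad |D'|\le\frac{2D^2}\ell,\qquad
\sigma_b(x)\le\frac{\lambda(b)\sqrt{(b^2-x^2)_+}}{\pi x^2}\le\frac{D(x)^2}\ell . \tag{14}
$$
Treating $x\le2b$ and $x\ge2b$ separately, one finds
$$
(\ln D)'(x)\le L/\sqrt{x^2-b^2}\qquad(x>b). \tag{15}
$$
Since $b\le B\le x_*$, the ratios $B/b$, $\ell_B/\ell$ and $D_B(x)/D(x)$ all lie between $\Lambda^{-C}$ and $\Lambda^C$.

**Lemma 1.**

(a) $\ln\Lambda\le C(1+\sqrt\tau)$.

(b) $\tau\le\Lambda^C$ and $d\le\Lambda^CL$. If $d\le AL$, then $\Lambda\le C_A$.

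(c) If $d\ge1$ and $A>0$, then $\Psi(x)\ge-\tau+A\ln D(x)-C_A\ln\Lambda$ for all $x\ge B$.

*Proof.* We may assume $d\ge1$. The equation $\Psi'(x_*)=0$ says that the measure $d\varpi=(1-s^2/x_*^2)^{-1/2}d\mathcal N(s)$ gives equal masses to $[b,B]$ and $[B,x_*]$. The factor in front of $d\mathcal N$ increases with $s$, so
$$
\mathcal N(x_*)\le N+d. \tag{16}
$$

(a) The function $k(s)=(1-s^2/x_*^2)^{1/2}g(x_*/s)$ satisfies $-sk'(s)\ge1$. By (10) and the equality of the two masses,
$$
\tau=2\int_b^{x_*}|k(s)-k(B)|\,d\varpi\ge2\int_b^{x_*}|\ln(s/B)|\,d\varpi .
$$
Let $v=\ln(x_*/b)$ and $v_1=\min(v,1)$. Then (8) gives $\tau\ge cv^2$. For $b\le s\le be^{v_1}$ we have $\lambda(s)\ge\lambda(b)/e$ and $1-s^2/x_*^2\le2v_1$. This gives $\tau\ge cL^3v_1^{3/2}$. Therefore
$$
\Lambda=2+2L^2\sinh v\le2+2L^2v_1e^v\le2+C\tau^{2/3}e^{C\sqrt\tau}.
$$

(b) We have $\mathcal N(x_*)-N\le\lambda(b)x_*(x_*-b)/b^2\le\Lambda^2L$ and $g(x_*/b)\le\sqrt{2\Lambda}/L$. These bound $d=2(\mathcal N(B)-N)$ and $\tau\le\phi_b(x_*)$ as stated. If $d\le AL$, then (16) gives
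$$
\lambda(b)(1-b/x_*)\le AL,\qquad \lambda_0\ln(x_*/b)\le AL .
$$
The first inequality bounds $\Lambda$ when $L$ is large in terms of $A$. The second bounds it otherwise.

(c) For $x>B$,
$$
\Psi'(x)=2\Big(\int_B^x-\int_b^B\Big)\frac{d\mathcal N(s)}{\sqrt{x^2-s^2}}\ge\frac{2(\mathcal N(x)-N-d)}{\sqrt{x^2-B^2}} .
$$
By (15), $\Psi-A\ln D$ is nondecreasing once $\mathcal N(x)\ge N+d+AL$. Put $x_1=b+A_1(x_*-b+\ell)$, with $A_1$ large in terms of $A$.

Suppose $x_1\le2b$. Since $\mathcal N'\asymp L/\ell$ on $[b,2b]$, we get $\mathcal N(x_1)\ge N+d+AL$. On $[B,x_1]$ we have $D\le C_A\Lambda$ and $\Psi\ge-\tau$, so (c) follows.

Suppose $x_1>2b$. Then $b\le C_A\Lambda\ell$, so $D(x)\le C_A\Lambda\,x/x_*$ for $x\ge x_*$. There (12) gives $\Psi(x)\ge-\tau+2\lambda_0\ln^2(x/x_*)$, which implies (c). On $[B,x_*]$ we use $D\le\Lambda$. ∎

By (a) and (b), the conditions $\tau\to\infty$, $\Lambda\to\infty$ and $d/L\to\infty$ are equivalent. The last assertion of the Theorem therefore follows from (13).

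## 3. Upper and lower bounds

Both bounds use polynomials whose zeros follow the measure $\nu$. Such discretizations are standard in weighted and rational approximation [12]. Here all losses must be powers of $D$ and $\Lambda$, because a loss of a power of $N$ would hide the threshold.

Call a function $u$ on $\mathbb C\setminus\mathbb R$ *slow* if $u(\bar z)=u(z)$ and $|\nabla u|\le C/|\operatorname{Im}z|$. If the distribution functions of two compactly supported measures differ by at most $C$, integration by parts shows that the difference of their potentials is slow.

Write $\langle u\rangle_{x,r}$ for the mean of $u$ on the circle $|z-x|=r$. A slow function is Lipschitz in the hyperbolic metric. Hence, for real $x,x_0$ and $0<r\le\delta$,
$$
|\langle u\rangle_{x,r}-u(x_0+i\delta)|\le C\ln\Gamma,\qquad \Gamma=2+|x-x_0|/\delta+\delta/r . \tag{17}
$$
For the potential $U_\mu$ of a positive measure $\mu$ on $\mathbb R$, Jensen's formula reads
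$$
\langle U_\mu\rangle_{x,r}-U_\mu(x)=\int_0^r\mu([x-t,x+t])\,\frac{dt}t . \tag{18}
$$
Let $P$ be a polynomial with real zeros such that $\ln|P|-U_\mu$ is slow and vanishes at $x_0+i\delta$. Suppose that $\mu$ has density at most $1/r$ on $[x-r,x+r]$. Then (17) and (18) give
$$
\begin{aligned}
|P(x)|&\le\Gamma^Ce^{U_\mu(x)},\\
|P(x)|&\ge\Gamma^{-C}e^{U_\mu(x)}&&\text{if $P$ has no zero in }(x-r,x+r),\\
r|P'(x)|&\ge\Gamma^{-C}e^{U_\mu(x)}&&\text{if its only zero there is a simple zero at }x.
\end{aligned} \tag{19}
$$

Let $\rho$ be the density of states of $\mathbb P$, with total mass $N$. Put $\tilde\rho=\rho\,e^{\phi_b}$ and $m(x)=\sigma_b([0,x])$. The next two lemmas are proved in Appendix A.

**Lemma 2.** For $x>0$ one has $D^{-C}\le\ell\tilde\rho\le D^C$. For $0<x\le b-\ell$ one has $\rho\ge c\,\sigma_b\min(1,m)^C$.

**Lemma 3.** Let $A>0$ and $\mathcal N(B)\ge C_A$. There is an even real polynomial $p$, of degree less than $M$ and with all zeros in $[-B,B]$, such that
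$$
|p|e^{-U}\le C_AD_B^{-A}\quad(x>0),\qquad |p|e^{-U}\ge D_B^{-C_A}\quad(x\ge B).
$$

The last lemma, proved in Appendix B, recovers the weight from the ensemble.

**Lemma 4.** Let $\epsilon=\|\mathbb P-\mathbb P_Q\|$ and $\epsilon'=\epsilon\ln(e/\epsilon)$. There is a number $\gamma>0$, depending on $Q$ and $N$, with the following property. Let $I\subset(0,\infty)$ be an interval with $\tilde\rho(I)=\theta\le1$, and suppose that $C\epsilon'e^{\phi_b}\le\theta$ on $I$. Then
$$
|Qw/\gamma-1|\le\epsilon'e^{\phi_b}(D/\theta)^C
$$
on $I$, outside a set of $\tilde\rho$-measure at most $\theta/4$.

### 3.1. Construction of the weight

If $d$ is at most a constant times $L$, then $\tau$ is bounded by Lemma 1(b) and the upper bound is trivial. We may thus assume that $d/L$ exceeds any constant required below. Take $p$ from Lemma 3, with $A$ so large that Lemma 2 gives
$$
\ell\tilde\rho\,p^2e^{-2U}\le\Lambda^CD^{-2}. \tag{20}
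$$

Write $p(x)^2=\omega(x^2)$ and $T=x_*^2$. Let $f$ be the Hermite interpolation polynomial of $F$ at the zeros of $\omega$, so that $F-f=\kappa\,\omega$. The function $\kappa(t)$ is a positive multiple of the divided difference of $F$ at these zeros and $t$. All derivatives of $F$ are positive on $[0,\infty)$, so $\kappa$ is positive and increasing there. Newton's formula also shows that $f\ge0$ on $[B^2,\infty)$. Hence $\kappa(t)\le F(T)/\omega(T)$ for $0\le t\le T$.

We define
$$
Q(x)=f(x^2)+\frac{F(T)}{\omega(T)}\,p(x)^2,\qquad E(x)=\frac{p(x)^2w(x)}{p(x_*)^2w(x_*)} . \tag{21}
$$
Then $\deg Q\le2M$, and
$$
1\le Qw\le1+E\quad(|x|\le x_*),\qquad E\le Qw\le1+E\quad(|x|\ge x_*).
$$
In particular $Q$ is positive, and
$$
J:=\int_{\mathbb R}\rho\,\Big|\frac1{Qw}-1\Big|\le2\int_0^\infty\rho E+2\int_{x_*}^\infty\frac\rho E .
$$

Since $w=e^{-2U-\Psi}$, the denominator of $E$ lies between $\Lambda^{-C}e^\tau$ and $\Lambda^Ce^\tau$. By (20),
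$$
\ell\rho E\le\Lambda^CD^{-2}e^{-\tau-2\phi_B}\le\Lambda^CD^{-2}e^{-\tau}.
$$
For $x\ge x_*$, Lemmas 2 and 3 give
$$
\ell\rho/E\le(\Lambda D)^Ce^{\tau-2(\phi_b-\phi_B)} .
$$
At $x_*$ the exponent equals $-\tau-2\phi_B(x_*)\le-\tau$. Beyond $x_*$, Eqs. (10) and (15) give
$$
(\phi_b-\phi_B)'\ge\frac d{\sqrt{x^2-b^2}}\ge\frac dL(\ln D)' .
$$
Since $d/L$ is large, $\ell\rho/E\le\Lambda^CD^{-2}e^{-\tau}$ as well. Now $\int_0^\infty D^{-2}dx\le C\ell$, so $J\le\Lambda^Ce^{-\tau}$.

By Hadamard's inequality, the correlation functions of $\mathbb P$ are bounded by products of $\rho$. Expanding the product gives
$$
\mathbb E\,\Big|\prod_j\frac1{(Qw)(x_j)}-1\Big|\le e^J-1 .
$$
Thus $\mathbb P_Q$ is normalizable, which means $\deg Q\ge2N$. Moreover $\|\mathbb P-\mathbb P_Q\|\le\min(1,e^J-1)\le2J$. This proves the upper bound in (13).

### 3.2. Lower bound for arbitrary masses

We use a divided difference that annihilates all polynomials of degree $M$. It must be small on $F$ if a good $Q$ exists, and we bound it from below by positivity.

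Fix a large integer $A\ge2$, to be chosen below. We may assume $d\ge4A$. Indeed, $\varepsilon(N,d)$ is nonincreasing in $d$, and $\tau$ and $\Lambda$ are bounded at $d=4A$. Let $Q$ be any polynomial allowed in (4), and let $\epsilon,\epsilon'$ be as in Lemma 4.

*The nodes.* Divide $[0,B]$ into $M$ consecutive intervals of $\nu$-mass $1/2$. Let $I_1,\dots,I_M$ be their middle thirds with respect to $\nu$. Add $2A$ intervals $I_{M+1},\dots,I_{M+2A}$ in $[B+\ell_B,B+2\ell_B]$, in increasing order, with lengths and gaps $\ell_B/(4A)$. On all these intervals $\phi_B\le C$, and hence $\phi_b\le\tau+C$.

We claim that $\tilde\rho(I_j)\ge\Lambda^{-C_A}$ for every $j$. On $(0,b-\ell]$, Eq. (9) gives $\sigma_B\le\Lambda^C\sigma_b$. At points of the $I_j$ in this range we have $\nu([0,x])\ge1/6$, so $m(x)\ge\Lambda^{-C}$. Lemma 2 then gives $\tilde\rho\ge\Lambda^{-C}\nu$. On $[b-\ell,B+2\ell_B]$, Lemma 2 and (14) give $\tilde\rho\ge\Lambda^{-C}/\ell$ and $\nu\le\Lambda^C/\ell$. The claim follows.

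Shrink the intervals so that each has $\tilde\rho$-measure $\theta=\Lambda^{-C_A}$. If the hypothesis of Lemma 4 fails on one of them, then
$$
\epsilon'\ge\Lambda^{-C_A}e^{-\tau}, \tag{22}
$$
which is the inequality we seek. Otherwise apply Lemma 4 to $Q(x)$ and to $Q(-x)$, with constants $\gamma_+$ and $\gamma_-$. Choose $s_j\in I_j$ outside both exceptional sets, and put
$$
Q_0(x^2)=\frac{Q(x)+Q(-x)}{\gamma_++\gamma_-}.
$$
The polynomial $Q_0$ has degree at most $M$. Since $V+\phi_b=2U+2\phi_B$,
$$
|(F-Q_0)(s_j^2)|\le\epsilon'\Lambda^{C_A}D_B(s_j)^Ce^{2U(s_j)} . \tag{23}
$$

Let $\Omega_0$ be a positive multiple of $\prod_{j\le M}(x^2-s_j^2)$, normalized so that the slow function $\ln|\Omega_0|-2U$ vanishes at $B+i\ell_B$. Define
$$
R(x)=\frac{\prod_{j>M}(x^2-s_j^2)}{\ell_B^{2A}\prod_{j\le A}(x^2-s_j^2)},\qquad \Omega(x)=\Omega_0(x)R(x)=\omega(x^2).
$$
The polynomial $\omega$ now has degree $M+A\ge M+2$. Integrating over a large circle, we obtain
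$$
\mathcal I:=\frac1{2\pi i}\oint\frac{F(t)}{\omega(t)}\,dt=\sum_{j>A}\frac{2s_j\,(F-Q_0)(s_j^2)}{\Omega'(s_j)} . \tag{24}
$$

*Upper estimate of $\mathcal I$.* For $0<s\le B$ put
$$
\Delta(s)=\frac{(B+\ell_B)^2-s^2}{s\,\ell_B}\ge D_B(s).
$$
The function $\Delta^{-2}$ is increasing, so (14) gives
$$
\sum_{j\le M}\Delta(s_j)^{-2}\le1+2\int_0^B\Delta^{-2}d\nu
\le1+\frac4\pi\lambda(B)\ell_B^2\int_0^B\frac{ds}{((B+\ell_B)^2-s^2)^{3/2}}\le C . \tag{25}
$$
Adjacent zeros of $\Omega_0$ are separated by $\nu$-mass at least $1/3$. By (14) we may use (19) with $r=\ell_BD_B^{-C}$, and obtain
$$
\ell_B|\Omega_0'(s_j)|\ge D_B(s_j)^{-C}e^{2U(s_j)}\qquad(j\le M).
$$
For $A<j\le M$ we also have $|R(s_j)|\ge\Delta(s_j)^{2A}$. For $j>M$ we have $|\Omega_0(s_j)|\ge c\,e^{2U(s_j)}$ and $|R'(s_j)|\ge c_A/\ell_B$.

The exponents of $D_B$ here and in (23) do not depend on $A$. We fix $A$ so that $2A$ exceeds their sum by at least $2$. Then (23)–(25) give
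$$
\mathcal I\le\Lambda^CB\ell_B\,\epsilon' . \tag{26}
$$

*Lower estimate of $\mathcal I$.* Let $\bar s=s_{M+2A}$. The number $\mathcal I$ is the constant term of the Laurent series of $\Phi(t)=tF(t)/\omega(t)$ in $|t|>\bar s^2$. On $(\bar s^2,\infty)$ the function $\Phi$ tends to infinity at both ends. Let $X^2$ be a point of minimum.

By (2), $\Phi(X^2u)/\Phi(X^2)=\mathbb E\,u^Y$ for an integer random variable $Y$. Up to an integer shift, $Y$ is a sum of independent Poisson and Bernoulli variables, minus independent geometric variables with ratios $s_j^2/X^2$. Its law is therefore log-concave, and $\mathbb EY=0$ by the choice of $X$.

By Jensen's inequality, $-\ln\operatorname{Prob}(Y=0)$ is at most the entropy of $Y$. The entropy of an integer variable is at most $\frac12\ln[2\pi e(\operatorname{Var}Y+\frac1{12})]$, see [13]. Thus
$$
\mathcal I=\Phi(X^2)\operatorname{Prob}(Y=0)\ge\frac{c\,\Phi(X^2)}{\sqrt{1+\operatorname{Var}Y}} . \tag{27}
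$$

Put $\zeta=\min(\ell_B,X-\bar s)$. We have $\lambda(X)\le\lambda(B)X^2/B^2\le X^2/\ell_B^2$. Together with (8) and (25), this gives
$$
1+\operatorname{Var}Y\le1+\lambda(X)+\sum_{j>A}\frac{X^2s_j^2}{(X^2-s_j^2)^2}\le\frac{CX^2}{\zeta^2} .
$$
Since $\sigma_B$ decreases on $[0,B]$, we have $\nu([0,B/2])\ge d/8\ge A/2$. Hence $s_A\le B/2$, and
$$
R(X)\le C\prod_{j>M}\frac{X^2-s_j^2}{X\ell_B}\le C\,D_B(X)^{2A}\frac\zeta{\ell_B} .
$$
By (19), $\Omega_0(X)\le D_B(X)^Ce^{2U(X)}$. When these bounds are inserted into (27), the factors $\zeta$ cancel. Lemma 1(c) then yields
$$
\mathcal I\ge B\ell_B\,D_B(X)^{-C}e^{\Psi(X)}\ge B\ell_B\,\Lambda^{-C}e^{-\tau} .
$$

Comparison with (26) proves (22). Since $\epsilon'\le2\sqrt\epsilon$ and $\tau\le\Lambda^C$, Eq. (22) implies $\ln(e/\epsilon)\le\Lambda^C$. Therefore $\epsilon\ge\Lambda^{-C}e^{-\tau}$, and the Theorem is proved. ∎

## 4. Logarithmic confinement, the Gaussian ensemble and power potentials

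For the model (1), Eq. (7) gives $\mathcal N(s)=(2/\beta)\ln s+O(1)$ and $\lambda(s)\asymp1$ for $s\ge b$. Thus $\ln(B/b)=\beta d/4+O(1)$. Put $u=\ln(x/b)$. By (16) only $0\le u\le C(d+1)$ matters. In this range, integration by parts in (10) gives
$$
\phi_b-2\phi_B=\frac2\beta\Big[u^2-2\Big(u-\frac{\beta d}4\Big)_+^2\Big]+O(d+1).
$$
The main term has its maximum $\beta d^2/4$ at $u=\beta d/2$. This proves (5). The least excess that achieves accuracy $\epsilon$ is therefore
$$
d=2\sqrt{\beta^{-1}\ln(1/\epsilon)}+O(1),
$$
uniformly in $N$.

Now take the cutoff of [4], $Q=\prod_{k\le M}(1+x^2/\mu_k^2)$, and let $\epsilon$ be its error. Here $\ell\asymp b\asymp\mu_N$, and $\tilde\rho\asymp1/b$ on $[b/4,b]$. Either $\epsilon'\ge c$, or Lemma 4 gives points $x_1\in[b/4,b/2]$ and $x_2\in[3b/4,b]$ with
$$
1+C\epsilon'\ge\frac{(Qw)(x_1)}{(Qw)(x_2)}\ge\frac{\mu_{M+1}^2+x_2^2}{\mu_{M+1}^2+x_1^2}\ge1+c\,q^d .
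$$
In both cases $\epsilon\ge c\,q^d/(d+1)$. The cutoff thus needs $d\ge(1-o(1))\beta^{-1}\ln(1/\epsilon)$, which is of the order of the square of the optimal excess.

For the GUE take $w=e^{-x^2/2}$. Then
$$
\mathcal N(s)=s^2/4,\qquad b^2=4N,\qquad B^2=4N+2d,\qquad \lambda(b)=2N,
$$
and for $x\ge b$
$$
\phi_b(x)=\frac x2\sqrt{x^2-b^2}-\frac{b^2}2\operatorname{arsinh}\sqrt{x^2/b^2-1}.
$$
The equation $\sqrt{x_*^2-b^2}=2\sqrt{x_*^2-B^2}$ gives $x_*^2=4N+8d/3$. Hence $\Lambda\le2+CdN^{-1/3}$, and substitution in (11) proves (6). The two limiting regimes are
$$
\ln\frac1{\varepsilon(N,d)}\sim
\begin{cases}(2d/3)^{3/2}N^{-1/2},&N^{1/3}\ll d\ll N,\\[2pt] d\ln3,&d\gg N.\end{cases}
$$

Finally, let $a=0$ and $\mu_k=k^{1/\alpha}$ with $0<\alpha<2$. Comparing sums with integrals shows that $V(s)$, $\mathcal N(s)$ and $\lambda(s)$ are all of order $s^\alpha$ for large $s$. The threshold is again $d\gg N^{1/3}$.

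## Conclusions

For the weights (2), (3), we have found the leading exponent of the best approximation by an ensemble with $N+d$ pairs of flavors. It is a difference of two effective potentials, taken at particle numbers $N$ and $N+d/2$. For logarithmic confinement, retuning the masses improves the cutoff of [4] from an error that is at best exponential in $d$ to one that is Gaussian in $d$. No choice of masses improves the coefficient $1/4$ in (5).

These statements concern the law of the whole matrix. They do not rule out the use of $M=N$ for observables in a fixed spectral window, as in [4]. We have not determined the prefactor in (13), or the optimum when the masses are required to be real.

## Appendix A. Test polynomials and the density of states

Estimates of this type are classical for Freud weights [12]. We prove them in a form that also covers logarithmic confinement.

*Base points.* By (9),
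$$
\sigma_b(0)\le C_A\,\sigma_b(x)\qquad\text{for }0\le x\le\min(A,b/2). \tag{A1}
$$
Let $x\le b-\ell$ satisfy $m(x)\ge1$, and put $\delta=1/\sigma_b(x)$. Then
$$
\delta\le C\min(x,b-x). \tag{A2}
$$
For $x\le\min(1,b/2)$ this follows from (A1) and $1\le m(x)\le x\sigma_b(0)$. For $1\le x\le b/2$, Eqs. (8) and (9) give $\sigma_b(x)\ge\lambda_0/(3x)$. For $x\ge b/2$, the bound $h_b(x)\ge\lambda(b)/b^2$ gives $(b-x)\sigma_b(x)\ge c\lambda(b)(\ell/b)^{3/2}\ge c$.

For $s>0$ put $G(s)=2+|s-x^2/s|/\delta$. The quantities $|s-x|/\delta$, $s/x$ and $x/s$ are at most $CG(s)$. By (A2) and the monotonicity properties of $h_b$,
$$
|G'|\le CG^2/\delta,\qquad \sigma_b(s)\le CG(s)^3/\delta .
$$
So (19) can be used at $s$, with base point $x+i\delta$ and radius $r=\delta G(s)^{-C}$.

*The polynomial.* Let $\mu$ be any even measure with $\sigma_b\le\mu\le2\sigma_b$. Let $A\ge1$ be an integer, and assume $m(x)\ge2A+1$. For $\vartheta\in[0,1)$, define $s_j\in(0,b]$ by $\mu([0,s_j])=j-\vartheta$, for all $j\ge1$ for which this is possible. Let $P_0$ be a real multiple of $\prod_j(z^2-s_j^2)$ such that the slow function $\ln|P_0|-U_\mu$ vanishes at $x+i\delta$. By (19), $|P_0|e^{-U_\mu}\le G^{C_1}$, with $C_1$ independent of $A$.

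Let $\mathcal S$ consist of the $2A$ largest nodes not exceeding $x$, and let $x'$ be the least of them. Then $\sigma_b([x',x])\le2A$ and $m(x')\ge1$. On $[x',x]$ we have $\sigma_b(s)\ge\max(1/\delta,c/s)$, by monotonicity and (A2). Hence $x-x'\le2A\delta$ and $x'\ge c_Ax$. Put
$$
R(z)=\frac{z^{2A}}{\prod_{s_j\in\mathcal S}(z^2-s_j^2)},\qquad P(z)=\frac{P_0(z)R(z)}{|R(x+i\delta)|}.
$$
The polynomial $P$ is even, has its zeros in $[-b,b]$, and has degree less than $\mu(\mathbb R)$. The function $\ln|P|-U_\mu$ is slow, with a constant depending on $A$, and vanishes at $x+i\delta$.

We have $|R(x+i\delta)|\ge c_A\delta^{-2A}$. If $|s-x|\ge4A\delta$ or $s\le x'/2$, then $|s^2-s_j^2|\ge c_A|s^2-x^2|$ for $s_j\in\mathcal S$, and $G(s)-2\ge c$. For such $s$ it follows that $|R(s)/R(x+i\delta)|\le C_AG(s)^{-2A}$. For all other $s>0$ we have $G(s)\le C_A$, and we apply (19) to $P$ itself. Altogether,
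$$
|P|e^{-U_\mu}\le C_AG^{\,C_1-2A}\qquad(s>0). \tag{A3}
$$
If $\mu([0,s])+\vartheta\in\mathbb Z+\frac12$, then every zero of $P$ is at distance at least $\delta G(s)^{-C}$ from $s$. At such points (19) gives
$$
|P(s)|e^{-U_\mu(s)}\ge G(s)^{-C_A}. \tag{A4}
$$

When $\mathcal N(b)\ge C_A$ we may take $x=b-\ell$, because $m(b-\ell)\ge\frac7{16}\mathcal N(b)$. Then $\delta\asymp\ell$ by (A2) and (14), and $G\asymp D$. A single value of $\vartheta$ serves in (A4) for all $s\ge b$. Nothing so far requires $\mathcal N(b)$ to be an integer. Replacing $b$ by $B$, taking $\mu=\nu$ and enlarging $A$ proves Lemma 3.

*Proof of Lemma 2.* Let $p_k$ be the orthonormal polynomials for $w$, and let $K(z,y)=\sum_{k<N}p_k(z)\overline{p_k(y)}$. Then $\tilde\rho(x)=K(x,x)e^{-2U_b(x)}$. Also $K(z,z)$ is the maximum of $|P(z)|^2/\int|P|^2w$ over polynomials of degree less than $N$.

Since $N$ is an integer, $e^{U_b}=|W|$ for a function $W$ that is analytic and zero-free off $[-b,b]$. If $\deg P<N$, then $P/W$ vanishes at infinity and has modulus $|P|\sqrt w$ on both sides of the cut. Cauchy's formula and the Cauchy–Schwarz inequality give
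$$
K(z,z)\le\frac{e^{2U_b(z)}}{\pi|\operatorname{Im}z|}. \tag{A5}
$$
The function $\ln K(z,z)$ is subharmonic. With $r=\ell D(x)^{-C}$, Eqs. (18) and (A5) give
$$
\ln K(x,x)\le\langle\ln K\rangle_{x,r}\le2U_b(x)+\ln(C/r). \tag{A6}
$$
This is the upper bound of Lemma 2.

For the lower bounds, take $\mu=\sigma_b$ and fix $A$ with $2A\ge C_1+1$. Then (A3) gives $\int P^2w\le C\delta$. Choosing $\vartheta$ according to $s$ in (A4), we get
$$
\tilde\rho(s)\ge\sigma_b(x)\,G(s)^{-C}\qquad(s>0). \tag{A7}
$$
Suppose that $N$ is large. The base point $x=b-\ell$ gives $\ell\tilde\rho\ge D^{-C}$. By slowness it also gives
$$
K(z_0,z_0)\ge c\,e^{2U_b(z_0)}/\ell,\qquad z_0=b+i\ell . \tag{A8}
$$
Taking $s=x$ in (A7) gives $\rho(x)\ge c\sigma_b(x)$ whenever $x\le b-\ell$ and $m(x)\ge2A+1$.

For the remaining points $s$, use the base point $x$ with $m(x)=2A+1$. It stays bounded as $N$ grows, because $\sigma_b$ grows with $b$. By (A1), $\sigma_b\asymp1/x$ on $[0,x]$. Hence $G(s)\le C/m(s)$ there, and (A7) completes the proof for large $N$.

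For bounded $N$, all these lower bounds, including (A8), follow from $K(z,z)\ge1/\int w$. ∎

## Appendix B. Recovery of the weight from the ensemble

We prove Lemma 4. Its hypothesis lets us assume that $\epsilon$ is smaller than any fixed constant. A subscript $Q$ denotes a quantity of the ensemble $\mathbb P_Q$.

*Comparison of the kernels.* Let $S(z)=\int\rho(x)\,dx/(z-x)$. Both ensembles satisfy
$$
|\partial_z\ln K(z,z)-S(z)|\le\frac1{|\operatorname{Im}z|},\qquad
\mathbb E\,\Big|\sum_j\frac1{z-x_j}-S(z)\Big|^2\le\frac1{|\operatorname{Im}z|^2}. \tag{B1}
$$
For the first inequality, $K(z,z)$ is proportional to the partition function of $N-1$ particles with weight $|z-x|^2w(x)$. So $\partial_z\ln K$ is the Stieltjes transform of their density. That ensemble corresponds to the polynomials of degree less than $N$ that vanish at $z$. Its density is therefore $\rho(x)$ minus the probability density $|K(x,z)|^2w(x)/K(z,z)$.

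The second inequality is a familiar type of variance bound [14]. The variance is the squared Hilbert–Schmidt norm of $(1-\Pi)(z-x)^{-1}\Pi$, where $\Pi$ projects onto the polynomials of degree less than $N$. This operator has rank at most one and norm at most $1/|\operatorname{Im}z|$.

By Chebyshev's inequality, under each law the sum in (B1) is within $2/|\operatorname{Im}z|$ of its mean with probability at least $3/4$. For $\epsilon\le1/4$ these two events intersect. Hence $|S-S_Q|\le4/|\operatorname{Im}z|$, and
$$
\ln K_Q(z,z)-\ln K(z,z)\quad\text{is slow.} \tag{B2}
$$

*Conditioning on one eigenvalue.* Let $Z=d\mathbb P_Q/d\mathbb P$ and $\eta=\min(1,|Z-1|)$, so that $\mathbb E\eta\le2\epsilon$. Let $\eta(x)$ be the mean of $\eta$ given an eigenvalue at $x$. Since $Z\ge1-\eta$,
$$
\rho_Q(x)\ge(1-\eta(x))\,\rho(x). \tag{B3}
$$
Let $n_I$ be the number of eigenvalues in $I$. For $k\ge0$ we have $\eta n_I\le k\eta+e^{n_I-k}$. Hadamard's inequality gives $\mathbb Ee^{n_I}\le e^{(e-1)\rho(I)}$. Taking $k=\ln(1/\epsilon)$, we find
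$$
\int_I\eta(x)\rho(x)\,dx=\mathbb E[\eta n_I]\le C\epsilon'\qquad\text{if }\rho(I)\le C. \tag{B4}
$$
On $I_0=[b-2\ell,b-\ell]$ we have $\rho\asymp1/\ell$. So we can fix $y\in I_0$ with $\eta(y)\le C\epsilon'$. Put $\gamma=(Qw)(y)$, and rescale $Q$ so that $\gamma=1$.

Let $\pi_x$ be the conditional density of the other $N-1$ eigenvalues, given one at $x$. Put
$$
\alpha(z)=\frac{|K(z,y)|^2}{K(z,z)K(y,y)} .
$$
The joint density is the square of a Slater determinant whose one-particle density matrix is $K(x,y)\sqrt{w(x)w(y)}$. Hence $\int\sqrt{\pi_x\pi_y}\ge\sqrt{\alpha(x)}$. By Cauchy–Schwarz, $\int\min(\pi_x,\pi_y)\ge\alpha(x)/2$.

Moving one eigenvalue from $x$ to $y$ multiplies $Z$ by $(Qw)(x)$. The two corresponding values of $\eta$ therefore add up to at least $|Qw-1|/\max(1,Qw)$, evaluated at $x$. Integrating against $\min(\pi_x,\pi_y)$ gives
$$
|(Qw)(x)-1|\le2\max\big(1,(Qw)(x)\big)\,\frac{\eta(x)+\eta(y)}{\alpha(x)} . \tag{B5}
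$$

*Lower bound for the overlap.* We claim that for $0<\theta\le1$
$$
\alpha(x)\ge(\theta/D(x))^C\quad\text{on }(0,\infty),\text{ outside a set of $\tilde\rho$-measure at most }\theta/8 . \tag{B6}
$$
By the Christoffel–Darboux formula, $f_0(z)=(z-y)K(z,y)$ is a real linear combination of $p_N$ and $p_{N-1}$. Another such combination $f_1$ satisfies $K(z,z)\operatorname{Im}z=\operatorname{Im}(f_1\bar f_0)$. Thus $f_0$ has only real zeros, and $\operatorname{Im}(f_1/f_0)$ is positive and harmonic in the upper half-plane. Harnack's inequality shows that $\ln\alpha$ is slow.

Subharmonicity of $\ln|K(z,y)|$, Eq. (A6) and Lemma 2 give $\langle\ln\alpha\rangle_{y,c\ell}\ge-C$. Suppose that $K(\cdot,y)$ has no zero within distance $r\le\ell$ of $x$. Then $\ln\alpha$ is superharmonic in that disc, so (17) gives
$$
\alpha(x)\ge\Big(\frac r{\ell D(x)}\Big)^C .
$$

It remains to count zeros. By (B1) and the slowness of $\ln\alpha$, the function $\ln|K(z,y)|-U_\rho(z)$ is slow. Comparing Jensen's formula at radii $r$ and $2r$ shows that $[x-r,x+r]$ contains at most $C+\rho([x-2r,x+2r])$ zeros. By Lemma 2, the region $D\le2^{k+2}$ therefore contains at most $2^{Ck}$ zeros. The points $x$ within distance $\theta\ell D(x)^{-A}$ of a zero then have $\tilde\rho$-measure at most $\theta\sum_{k\ge1}2^{(C-A)k}$. A large fixed $A$ gives (B6).

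*Upper bound for $K_Q$.* Let $\Theta=K_Q(z_0,z_0)/K(z_0,z_0)$. Subharmonicity of $\ln K_Q$, together with (B2), (17) and (A6), gives
$$
K_Q(x,x)\le\Theta\,D(x)^Ce^{2U_b(x)}/\ell . \tag{B7}
$$
We show that $\Theta\le C$. Put
$$
P(z)=\frac{K_Q(z,z_0)}{\sqrt{K_Q(z_0,z_0)}},\qquad v=\ln(\ell|P|^2)-2U_b .
$$
Then $\int|P|^2/Q=1$ and $|P(z)|^2\le K_Q(z,z)$. The function $v$ is subharmonic in the upper half of the disc $|z-b|<3\ell$, and $v(z_0)\ge\ln\Theta-C$ by (A8). On the diameter, (B7) gives $v\le\ln\Theta+C$. On the arc, (B2) and (A5) give $v\le\ln\Theta+C\ln(C\ell/\operatorname{Im}z)$.

By (B4)–(B6) and the smallness of $\epsilon$, we have $Qw\le2$ on a subset of $I_0$ of length at least $c\ell$. The integral of $e^v=\ell|P|^2w$ over this subset is at most $2\ell$. So $v\le C$ on a subset of $I_0$ of half that length, whose harmonic measure $\chi$ at $z_0$ is at least $c$. Bounding $v(z_0)$ by its harmonic majorant gives
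$$
\ln\Theta-C\le(1-\chi)\ln\Theta+C .
$$
Hence $\Theta\le C$. By (B7) and Lemma 2, $K_Q(x,x)\le D(x)^CK(x,x)$.

*Conclusion.* Let $I$ be as in Lemma 4. By (B4) and Markov's inequality,
$$
\eta(x)\le C\epsilon'e^{\phi_b(x)}/\theta\le\tfrac12
$$
on $I$, outside a set of $\tilde\rho$-measure at most $\theta/8$. At these points (B3) gives
$$
(Qw)(x)=\frac{K_Q(x,x)}{K(x,x)}\,\frac{\rho(x)}{\rho_Q(x)}\le2D(x)^C .
$$
Inserting these two bounds and (B6) into (B5) proves Lemma 4. ∎
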